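# Average Cost Temporal–Difference Learning in Monotone Networks: A Sharp Error Bound Without Mixing Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study average cost temporal–difference learning on Markov chains driven by events that never slow one another down. Examples include production lines with blocking, kanban systems and assembly networks, under any monotone control policy. Such chains are irreversible, can mix arbitrarily slowly, and generally have no known invariant distribution. We prove that their steady–state probability flow is nevertheless a mixture of cycles of length at most $m$, where $m$ is the number of events needed to pass one job through the system. Consequently, for all costs and all basis functions, TD(0) approximates the increments of the differential cost function within a factor $1/\sin(\pi/m)$ of the best possible. This factor is attained, and it is independent of the rates, the buffer sizes and the policy. A similar bound holds, uniformly in the load, for open networks with random routing and batch arrivals.

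## 1 Introduction

Average cost temporal–difference learning, due to Tsitsiklis and Van Roy (1997), fits a weighted sum of basis functions to the differential cost function of a Markov chain. Its purpose is to make policy improvement possible in systems, such as queueing networks, whose states are too numerous to list.

Tsitsiklis and Van Roy proved that TD($\lambda$) converges, and that the error of its limit exceeds the best possible by at most a factor determined by mixing. Their factor can be very large when mixing is slow, unless $\lambda$ is close to one. They also noted that small values of $\lambda$ seem to work on slowly mixing chains, and suggested that the basis functions might mix faster than the chain does. This explanation does not cover a congested network, where the usual basis functions (queue lengths and their products) themselves evolve slowly.

We give a different explanation, which removes the mixing time altogether for a large class of networks. Our contributions are as follows.

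1. We prove that if no event lowers the rate of another, the steady–state flow of the chain decomposes into cycles of length at most $m$. For a line with $N$ buffers, $m=N+1$, however large the buffers are.

2. We deduce that TD(0) is optimal within a factor $1/\sin(\pi/m)$ when error is measured on the cost differences that policy improvement uses. For a connected system this is exactly the worst case. With two buffers, the error is at most $15.5\%$ above the best possible. Large values of $\lambda$ can be arbitrarily worse.

3. We show that the class is preserved by policy improvement with submodular approximations, so the bound applies at every step of approximate policy iteration.

4. We prove a bound that is independent of the load for open networks with feedback, random routing and correlated batch arrivals.

The original bound has been refined by Yu and Bertsekas (2010) and by Mou, Pananjady and Wainwright (2023). These works use the weighted Euclidean norm, in which the dependence on mixing is real (see Section 4.4). The closest work to ours is that of Ollivier (2018), whose error measure we adopt. He showed that TD(0) is a gradient descent on this measure when the chain is reversible, which gives the factor one. Reversibility fails as soon as jobs move in one direction through two buffers. For irreversible chains, Liu and Olshevsky (2021), Tian et al. (2026) and Lamperski (2026) address the speed of convergence and the spectral gaps that govern it, whereas our subject is the quality of the limit.

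Two steps in our argument are classical. Short cycles imply a *sector condition* (Varadhan, 1995; Mathieu, 2006), and a sector condition implies that Galerkin approximations are nearly optimal (Céa, 1964). The difficulty is to find the cycles. They are normally read from an explicit invariant measure, as with the partial balance equations of product–form networks (Kelly, 1979). To our knowledge, their existence under monotonicity alone is new.

Section 2 describes the model and the algorithm. Section 3 proves the decomposition, and Section 4 derives the error bound and its consequences. Section 5 treats random routing. Section 6 concludes.

## 2 Monotone Systems and Temporal–Difference Learning

Let the state space $S$ be a finite set of at least two vectors. There are $d$ *events*. Event $a$ occurs at state $x$ with probability $q_a(x)$ and adds a fixed nonzero vector $v_a$ to the state. We require that $\sum_a q_a(x)\le 1$, that $x+v_a\in S$ whenever $q_a(x)>0$, and that no $q_a$ vanish identically. The transition matrix is given by

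$$(Pf)(x)=f(x)+\sum_a q_a(x)\nabla f(x,a),\qquad \nabla f(x,a)=f(x+v_a)-f(x).$$

Continuous–time models take this form after uniformization.

**Assumption 1** *The matrix $P$ is irreducible and aperiodic.*

**Assumption 2** *If $a\neq b$ and $q_a(x)>0$, then $q_b(x+v_a)\ge q_b(x)$.*

We call a system satisfying Assumption 2 *monotone*. The condition is familiar in the control of queues, where optimal policies are often shown to satisfy it (Weber and Stidham, 1987; Veatch and Wein, 1992; Glasserman and Yao, 1994).

An *arc* is a pair $(x,a)$ with $q_a(x)>0$; it leads from $x$ to $x+v_a$. A *walk* is a sequence of consecutive arcs, and a *loop* is a walk that ends where it starts. We allow an empty loop at each state. Let $m$ be the smallest integer such that every event occurs in some loop of length at most $m$. One such loop per event, anywhere in the state space, is enough.

As an example, consider a line of $N$ finite buffers with contents $x_1,\ldots,x_N$. Event $0$ admits a job to buffer $1$. Event $j$ moves a job from buffer $j$ to the next buffer, or out of the line if $j=N$. Assumption 2 holds whenever each $q_j$ is a nondecreasing function of the upstream totals $x_i+\cdots+x_j$ and a nonincreasing function of the downstream totals $x_{j+1}+\cdots+x_k$. This covers multiple servers, blocking, and kanban, base–stock and monotone switching–curve policies. If one job can enter the empty line and pass through it, then $m=N+1$. Closed lines and assembly networks are similar, and Erlang service times are accommodated by making each phase an event.

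Let $\nu$ be the invariant distribution, $D=\mathrm{diag}(\nu)$, and $\langle f,h\rangle_D=f'Dh$, with norm $\|\cdot\|_D$. Write $A=I-P$, and let $e$ be the vector of ones. Given a cost function $g$, the average cost is $\mu^*=\nu'g$, and the differential cost function $J^*$ is determined by

$$AJ^*=g-\mu^*e,\qquad \nu'J^*=0.$$

It is approximated by $\Phi r$, where the columns of $\Phi$ are the basis functions and the row for state $x$ is $\phi(x)'$.

**Assumption 3** *The function $\Phi r$ is constant only if $r=0$.*

Along a trajectory $x_0,x_1,\ldots$, with $\lambda\in[0,1)$, $z_{-1}=0$ and $\gamma_t=1/(t+1)$, the TD($\lambda$) algorithm is

$$\begin{aligned}
z_t&=\lambda z_{t-1}+\phi(x_t),\\
\mu_{t+1}&=\mu_t+\gamma_t\big(g(x_t)-\mu_t\big),\\
r_{t+1}&=r_t+\gamma_t z_t\big(g(x_t)-\mu_t+\phi(x_{t+1})'r_t-\phi(x_t)'r_t\big).
\end{aligned}$$

By Theorem 1 of Tsitsiklis and Van Roy (1997), under Assumptions 1 and 3, $r_t$ converges with probability 1 to the unique solution $r_\lambda$ of

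$$\Phi'DA(I-\lambda P)^{-1}(\Phi r_\lambda-J^*)=0. \tag{1}$$

This is their projected equation, because their operator $T^{(\lambda)}$ satisfies $J-T^{(\lambda)}J=A(I-\lambda P)^{-1}(J-J^*)$.

## 3 Decomposition Result

The *steady–state flow* on an arc is $F(x,a)=\nu(x)q_a(x)$. For a function $c$ on arcs, write $F(c)=\sum_{x,a}F(x,a)c(x,a)$, and let $c(\omega)$ be the sum of $c$ along a walk $\omega$.

The flow of any finite chain is a mixture of loops, but in general these may have to be as long as the state space is large. The following theorem says that short loops suffice in a monotone system.

**Theorem 1** *Under Assumptions 1 and 2, there are weights $w(\omega)\ge0$, indexed by the loops of length at most $m$, such that for every function $c$ on arcs,*

$$F(c)=\sum_\omega w(\omega)\,c(\omega).$$

### 3.1 Preview of Proof

We move all states at once using common random numbers. Monotonicity allows this motion to be extended from states to walks, with three properties:

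- The length of a loop never changes.
- The image of an arc eventually closes into a short loop.
- The expected image of the steady–state flow is the steady–state flow.

The theorem follows by moving the flow for a long time. No information about $\nu$ is needed beyond its invariance.

The rearrangements of events in Section 3.2 are in the spirit of the theory of persistent transition systems (Keller, 1975; Best and Darondeau, 2009). The closing of an arc resembles the realization of a perturbation (Ho and Cao, 1991). The identity in Section 3.3 is related to the intertwinings known for birth–death processes (Chafaï and Joulin, 2013).

### 3.2 Preliminaries

A *mark* is a pair $(b,\theta)$, where $b$ is an event and $\theta\in[0,1)$. In a random mark, $b$ and $\theta$ are independent and uniform. Given a mark, define

$$\chi(x)=\mathbf 1\{\theta<q_b(x)\},\qquad \sigma(x)=x+\chi(x)v_b .$$

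The *image* of an arc $(x,a)$ with endpoint $y=x+v_a$ is defined as follows.

| $\chi(x)$ | $\chi(y)$ | Image of $(x,a)$ |
|---|---|---|
| 0 | 0 | the arc $(x,a)$ |
| 0 | 1 | the arc $(x,a)$ followed by $(y,b)$ |
| 1 | 1 | the arc $(x+v_b,a)$ |
| 1 | 0 | the empty loop at $y$ |

The image of a walk is the concatenation of the images of its arcs. The image of the empty loop at $x$ is the empty loop at $\sigma(x)$.

**Lemma 1** *The image of a walk from $x$ to $y$ is a walk from $\sigma(x)$ to $\sigma(y)$. It contains each event as often as before, except that the number of occurrences of $b$ changes by $\chi(y)-\chi(x)$. In particular, the image of a loop is a loop with the same events and the same length.*

**Proof:** It suffices to consider one arc, since the changes telescope along a walk. The first two rows of the table are immediate.

In the third row we need $q_a(x+v_b)>0$. If $b\ne a$, this follows from Assumption 2 and $q_b(x)>0$. If $b=a$, it follows from $\chi(y)=1$.

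In the fourth row $q_b(y)<q_b(x)$, so Assumption 2 forces $b=a$. Hence $\sigma(x)=y=\sigma(y)$, and one occurrence of $b$ is lost. **q.e.d.**

**Lemma 2** *Under any finite sequence of marks, the image of an arc has length at most $m$.*

**Proof:** By Lemma 1, it is enough to show that every arc $(x,a)$ lies on a loop of length at most $m$.

Take a loop of length at most $m$ that contains event $a$, and a walk from its starting point to $x$, with events $b_1,\ldots,b_k$. The marks $(b_1,0),\ldots,(b_k,0)$ carry the starting point to $x$. They therefore produce a loop at $x$ of length at most $m$ that contains $a$.

Consider the first occurrence of $a$ in this loop. Since $q_a(x)>0$, Assumption 2 shows that $q_a$ is positive at every earlier state of the loop. If this occurrence is preceded by an arc $(z,b)$, then $q_a(z)>0$ and $q_b(z+v_a)\ge q_b(z)>0$. The two events can thus be interchanged. Repeating the interchange gives a loop that begins with $(x,a)$. **q.e.d.**

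**Lemma 3** *Let $\omega_t(x,a)$ be the image of an arc after $t$ independent random marks. With probability 1, it is a loop for all sufficiently large $t$.*

**Proof:** By Lemma 2, $\omega_t$ is a Markov chain on a finite set of walks. By Lemma 1, loops remain loops. We need only show that every walk can become a loop with positive probability.

Call a mark *low* if $\theta$ is smaller than every positive value of the functions $q_b$. A low mark for any given event has positive probability, and it moves exactly those states at which the event is possible.

Among the walks obtainable from a given walk by low marks, choose a shortest one. Let it lead from $x$ to $y$ with events $a_1,\ldots,a_l$, and apply low marks for $a_1,\ldots,a_l$ in this order. The starting point moves at every step, since it follows the chosen walk. The endpoint must also move at every step, because otherwise Lemma 1 would give a shorter walk.

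We obtain a walk of length $l$ from $y$ to $y+(y-x)$, which is again a shortest one. By repetition, $x+k(y-x)\in S$ for all $k\ge0$. Since $S$ is finite, $y=x$. **q.e.d.**

### 3.3 Invariance of the Flow

Let $(Mc)(x,a)$ be the expected sum of $c$ along the image of $(x,a)$ under one random mark. Write $\overline c(x)=\sum_aq_a(x)c(x,a)$, so that $F(c)=\nu'\overline c$.

**Lemma 4** *For every function $c$ on arcs,*

$$\overline{Mc}(x)=\overline c(x)+\frac1d\sum_aq_a(x)\big(\overline c(x+v_a)-\overline c(x)\big). \tag{2}$$

*Consequently, $F(Mc)=F(c)$.*

**Proof:** Throughout, terms with a zero coefficient are omitted. The table gives

$$\begin{aligned}
d\,\big[(Mc)(x,a)-c(x,a)\big]=\sum_b\Big[&\min\{q_b(x),q_b(x+v_a)\}\,c(x+v_b,a)\\
&+\big(q_b(x+v_a)-q_b(x)\big)^+c(x+v_a,b)-q_b(x)\,c(x,a)\Big].
\end{aligned}$$

Multiply by $q_a(x)$ and sum over $a$. The last term contributes $-\sum_bq_b(x)\overline c(x)$. In the first term, exchange the names of $a$ and $b$. The coefficient of $c(x+v_a,b)$ in the first two terms is then

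$$q_b(x)\min\{q_a(x),q_a(x+v_b)\}+q_a(x)\big(q_b(x+v_a)-q_b(x)\big)^+ .$$

If $a\ne b$, Assumption 2 reduces this to

$$q_b(x)q_a(x)+q_a(x)\big(q_b(x+v_a)-q_b(x)\big)=q_a(x)\,q_b(x+v_a).$$

If $a=b$, the identity $\min\{s,t\}+(t-s)^+=t$ gives the same value. The first two terms therefore contribute $\sum_aq_a(x)\overline c(x+v_a)$, which proves (2).

Equation (2) states that $\overline{Mc}=\overline c-A\overline c/d$. The final claim follows from $\nu'A=0$. **q.e.d.**

### 3.4 Proof of Theorem 1

Since images are formed arc by arc, $E[c(\omega_{t+1})\mid\omega_t]=(Mc)(\omega_t)$. Lemma 4 then gives, for every $t$,

$$F(c)=F(M^tc)=\sum_\omega w_t(\omega)c(\omega),\qquad w_t(\omega)=\sum_{x,a}F(x,a)\Pr\big(\omega_t(x,a)=\omega\big).$$

By Lemma 2, the weights $w_t$ are supported on the finite set of walks of length at most $m$. They are bounded and do not depend on $c$. Let $w$ be a limit point. By Lemma 3, $w$ vanishes on every walk that is not a loop. **q.e.d.**

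## 4 Approximation Error

We now apply the decomposition to the limit of TD($\lambda$).

### 4.1 A Measure of Error

A controller deciding whether to speed up event $a$ at state $x$ consults the difference $\nabla J^*(x,a)$. We therefore measure error by the Dirichlet seminorm

$$\|f\|_E^2=\frac12\sum_{x,a}F(x,a)\big(\nabla f(x,a)\big)^2=\langle f,Af\rangle_D .$$

It vanishes exactly on the constants, and $\|f\|_E^2\le2\|f\|_D^2$.

This measure has a direct interpretation. If $q_a(x)$ is changed to $q_a(x)(1+s\zeta(x,a))$, the derivative of the average cost at $s=0$ is $F(\zeta\nabla J^*)$. Thus $\sqrt2\,\|J-J^*\|_E$ is the largest error made by using $J$ in this formula, over all perturbations with $F(\zeta^2)\le1$.

### 4.2 The Error Bound

Call the system *connected* if every nonempty loop contains every event. A production line has this property.

**Theorem 2** *Let Assumptions 1, 2 and 3 hold.*

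*(a) For every cost function and every $\lambda\in[0,1)$,*

$$\|\Phi r_\lambda-J^*\|_E\le\frac1{\sin(\pi/m)}\sqrt{\frac{1+\lambda}{1-\lambda}}\;\inf_r\|\Phi r-J^*\|_E .$$

*(b) For every connected system, there are a cost function and a single basis function for which the bound with $\lambda=0$ is an equality. If $m\ge3$, both sides can be made positive.*

*(c) For every $\lambda\in[0,1)$ and $n\ge3$, there are a single queue with $n$ states and $m=2$, a cost function, and a basis function for which*

$$\|\Phi r_\lambda-J^*\|_E=\frac1{\sqrt{1-\lambda^2\cos^2(\pi/n)}}\;\inf_r\|\Phi r-J^*\|_E>0 .$$

By parts (a) and (b), all connected monotone systems with a given $m$ have the same worst–case factor for TD(0). For lines with one, two and three buffers, it is $1$, $2/\sqrt3$ and $\sqrt2$. It grows linearly with the number of buffers, while the number of states grows exponentially.

Letting $n\to\infty$ in part (c) shows that, for $m=2$, the dependence on $\lambda$ in part (a) is correct within a factor of two. In this error measure, slow mixing is a reason to keep $\lambda$ small.

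### 4.3 Proof of Theorem 2

We first derive the sector condition.

**Lemma 5** *With $\kappa=1/\sin(\pi/m)$, all functions $f,h$ satisfy*

$$|\langle f,Ah\rangle_D|\le\kappa\,\|f\|_E\|h\|_E. \tag{3}$$

**Proof:** Consider a loop $x_0,\ldots,x_l=x_0$ with $2\le l\le m$. Let $\hat f_j$ and $\hat h_j$ be the unitary discrete Fourier transforms of the sequences $f(x_k)$ and $h(x_k)$. With $s_j=\sin(\pi j/l)$, Parseval's identity gives

$$\Big|\sum_{k<l}f(x_k)\big(h(x_k)-h(x_{k+1})\big)\Big|\le\sum_{j=1}^{l-1}2s_j|\hat f_j||\hat h_j|,$$

$$\frac12\sum_{k<l}\big(f(x_{k+1})-f(x_k)\big)^2=\sum_{j=1}^{l-1}2s_j^2|\hat f_j|^2 .$$

Since $s_j\le\kappa s_j^2$, the Cauchy–Schwarz inequality proves the analogue of (3) on the loop. Now multiply by the weights of Theorem 1, sum over loops, and apply the Cauchy–Schwarz inequality again. **q.e.d.**

*Part (a).* We use only (1) and (3). Put $\Delta=\Phi r_\lambda-J^*$ and $h=(I-\lambda P)^{-1}\Delta$. Then $\Delta=(1-\lambda)h+\lambda Ah$, so that

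$$Q:=\langle\Delta,Ah\rangle_D=(1-\lambda)\|h\|_E^2+\lambda\|Ah\|_D^2 .$$

By (1), $Ah$ is orthogonal to the basis functions. For any $r$, it follows that

$$Q=\langle\Phi r-J^*,Ah\rangle_D\le\kappa\|\Phi r-J^*\|_E\|h\|_E\le\kappa\|\Phi r-J^*\|_E\sqrt{Q/(1-\lambda)} .$$

On the other hand,

$$\|\Delta\|_E\le(1-\lambda)\|h\|_E+\lambda\sqrt2\,\|Ah\|_D\le\sqrt{(1+\lambda)Q}.$$

These two inequalities give the bound.

*Part (b).* If $m=2$, the factor is one and equality always holds. Suppose $m\ge3$.

In a connected system, every nonempty loop has length at least $m$. Apply random marks to an arbitrary loop. By Lemmas 2 and 3, each of its arcs eventually becomes a loop of length $0$ or $m$. The total length is preserved, so it is a multiple of $m$.

There is therefore a *phase* $k(x)$, defined modulo $m$, that increases by one along every arc. By stationarity, the flow out of each phase is the same. Let

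$$\vartheta=2\pi/m,\qquad \phi(x)=\cos(\vartheta k(x)),\qquad J(x)=\sin(\vartheta k(x)),\qquad g=AJ.$$

Then $J^*-J$ is constant. With $C=F(1)/2$, summation over the phases gives

$$\langle\phi,A\phi\rangle_D=C(1-\cos\vartheta),\qquad \langle\phi,AJ\rangle_D=-C\sin\vartheta,$$

$$\|r\phi-J\|_E^2=C(1-\cos\vartheta)(1+r^2).$$

The best weight is zero, whereas (1) gives the weight $-\cot(\pi/m)$. The ratio of the errors is $1/\sin(\pi/m)$.

*Part (c).* Let $S=\{0,\ldots,n-1\}$, with arrivals and departures each having probability $1/2$ wherever they are feasible. The matrix $P$ is symmetric, with eigenvalues $\cos(\pi j/n)$, $0\le j<n$. Put $\beta=\cos(\pi/n)$, and choose eigenvectors $\psi_\pm$ for the eigenvalues $\pm\beta$, with $\|\psi_\pm\|_E=1$.

In this basis, the form $\langle f,A(I-\lambda P)^{-1}h\rangle_D$ is diagonal, with entries $s=1/(1-\lambda\beta)$ and $t=1/(1+\lambda\beta)$. Take

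$$\phi=\sqrt t\,\psi_++\sqrt s\,\psi_-,\qquad J^*=\sqrt s\,\psi_+-\sqrt t\,\psi_-,\qquad g=AJ^*.$$

Then $\|r\phi-J^*\|_E^2=(s+t)(1+r^2)$, and (1) gives $r_\lambda=(s-t)/(2\sqrt{st})$. The ratio of the errors is

$$\frac{s+t}{2\sqrt{st}}=\frac1{\sqrt{1-\lambda^2\beta^2}}.$$

**q.e.d.**

Assumption 2 cannot be dropped. Consider a line with two buffers of capacity $n$, and a policy that fills the first buffer, transfers its contents, and then empties the second. Give the prescribed event probability $1/2$ at each of the $3n$ states on this route. At all other states, give a departure probability $1/2$. Give every remaining feasible event a small probability $\varepsilon$.

For $\varepsilon>0$ we have $m=3$. As $\varepsilon\to0$, however, $\nu$ tends to the uniform distribution on the route. The functions of part (b), with $3n$ phases and extended by zero off the route, give a ratio tending to $1/\sin(\pi/(3n))$. This is unbounded in $n$.

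### 4.4 The Weighted Euclidean Norm

No factor independent of mixing is possible if both errors are measured in $\|\cdot\|_D$, modulo constants. To see this, repeat the proof of part (c) with $\lambda=0$, $\|\psi_\pm\|_D=1$, $s=1-\beta$ and $t=1+\beta$. The ratio is $1/\sin(\pi/n)$.

Theorem 2 nevertheless controls the relative error in this norm. For nonconstant $g$, define the time scale of the cost by $\tau_g=\|J^*\|_D/\|g-\mu^*e\|_D$. Its supremum $\tau$ over all such $g$ is the relaxation time of the chain in the sense of Chatterjee (2023).

**Corollary 1** *Under Assumptions 1, 2 and 3, with $\lambda=0$,*

$$\frac{\inf_{s\in\Re}\|\Phi r_\lambda-J^*-se\|_D}{\|J^*\|_D}\le\frac{\sqrt{\tau/\tau_g}}{\sin^2(\pi/m)}\;\inf_r\frac{\|\Phi r-J^*\|_E}{\|J^*\|_E}.$$

**Proof:** Suppose $\nu'f=0$, and let $Ah=f$ with $\nu'h=0$. Then $\|h\|_E^2=\langle h,f\rangle_D\le\tau\|f\|_D^2$. Applying (3) to $\|f\|_D^2=\langle f,Ah\rangle_D$ yields $\|f\|_D\le\kappa\sqrt\tau\,\|f\|_E$.

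Apply this to the centered error. The result follows from Theorem 2(a) and

$$\|J^*\|_E^2=\langle J^*,g-\mu^*e\rangle_D\le\|J^*\|_D^2/\tau_g .$$

**q.e.d.**

Only a ratio of time scales appears. Slow mixing does not enlarge the factor when the cost is itself one of the slow quantities.

### 4.5 Policy Improvement

To use Theorem 2 repeatedly, we need improved policies to remain monotone.

Call event $a$ *feasible* at $x$ if $x+v_a\in S$. Assume that the graph of feasible events is strongly connected, and that a feasible event remains feasible after any other event. A policy sets $q_a(x)=0$ for infeasible events. For feasible events, it chooses $q_a(x)\in[\ell_a,u_a]$, where $\ell_a>0$ and $\sum_au_a<1$. Its cost is

$$g_q(x)=g_0(x)+\sum_{a\text{ feasible}}k_a(q_a(x)),$$

with each $k_a$ continuous. All policies satisfy Assumption 1 and have the same $m$. Write $T_qJ=g_q+P_qJ$ and $TJ=\min_qT_qJ$.

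A function $J$ is *submodular* if $\nabla J(x+v_a,b)\le\nabla J(x,b)$ whenever $a\ne b$ are feasible at $x$. In a line, every convex function of a total $x_i+\cdots+x_j$ is submodular, and so are nonnegative combinations of such functions.

Let $\mathcal R$ be a nonempty closed convex set of weights for which $\Phi r$ is submodular. For a given policy, the equilibrium of TD(0) constrained to $\mathcal R$ is the vector $\tilde r\in\mathcal R$ satisfying

$$\langle\Phi r-\Phi\tilde r,\;A(\Phi\tilde r-J^*)\rangle_D\ge0,\qquad\forall r\in\mathcal R. \tag{4}$$

This variational inequality has a unique solution because $\Phi'DA\Phi$ is positive definite. It involves only the steady–state expectations used by TD(0); see Bertsekas (2011) for this formulation. The improved policy takes $\hat q_a(x)$ to be the largest minimizer of $k_a(s)+s\nabla(\Phi\tilde r)(x,a)$ over $[\ell_a,u_a]$.

**Theorem 3** *Let Assumption 3 hold, and iterate this procedure from a monotone policy. Every policy generated is monotone. At each iteration, with $\nu$, $J^*$ and $\|\cdot\|_E$ referring to the current policy,*

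$$\|\Phi\tilde r-J^*\|_E\le\frac{\epsilon}{\sin(\pi/m)},\qquad \nu'\big(T_{\hat q}J^*-TJ^*\big)\le\frac{L\,\epsilon}{\sin(\pi/m)},$$

*where $\epsilon=\inf_{r\in\mathcal R}\|\Phi r-J^*\|_E$ and $L^2=2\sum_a(u_a-\ell_a)^2/\ell_a$.*

**Proof:** The largest minimizer of $k_b(s)+sp$ is nonincreasing in $p$. Submodularity of $\Phi\tilde r$ therefore gives Assumption 2 for $\hat q$, as in the argument of Weber and Stidham (1987).

Let $\Delta=\Phi\tilde r-J^*$. By (4), $\|\Delta\|_E^2\le\langle\Phi r-J^*,A\Delta\rangle_D$ for every $r\in\mathcal R$. Lemma 5 gives the first bound.

Finally, since $\hat q$ is greedy for $\Phi\tilde r$,

$$(T_{\hat q}J^*-TJ^*)(x)\le\sum_{a\text{ feasible}}(u_a-\ell_a)\,|\nabla\Delta(x,a)| .$$

Average with respect to $\nu$ and use $q_a(x)\ge\ell_a$. By the Cauchy–Schwarz inequality, the result is at most $L\|\Delta\|_E$. **q.e.d.**

## 5 Random Routing and Batch Arrivals

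We now allow events with random effects, and unlimited buffers. Consider an open network with $N$ stations and state space $\mathbb Z_+^N$.

- Event $0$ has constant probability $q_0>0$. It adds a random vector $v_0\in\mathbb Z_+^N$ containing between $1$ and $B$ jobs, with an arbitrary joint distribution.
- Event $a\in\{1,\ldots,N\}$ is a service at station $a$. Its probability $q_a(x_a)$ is nondecreasing, with $q_a(0)=0<q_a(1)$. The job moves to another station or leaves, according to fixed routing probabilities.

The probabilities sum to at most one, and effects are drawn independently. In the definitions of $P$, $\nabla f$ and $\|f\|_E^2$, we now average over the effect. Let $H_a$ be the expected number of services remaining for a job at station $a$, and assume that $H=\max_aH_a$ is finite. With batches, such networks generally have no product form.

**Theorem 4** *Suppose that the network is irreducible and positive recurrent. Then (3) holds for all $f,h\in L^2(\nu)$, with $\kappa=2BH$. Hence, if $J^*$ and the basis functions belong to $L^2(\nu)$, any solution of (1) satisfies*

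$$\|\Phi r_\lambda-J^*\|_E\le2BH\sqrt{\frac{1+\lambda}{1-\lambda}}\;\inf_r\|\Phi r-J^*\|_E .$$

The bound holds arbitrarily close to capacity. At $\lambda=0$ it is sharp within a factor $2\pi$. Indeed, in a line of $H$ stations fed by batches of exactly $B$ jobs, every event lowers the number of outstanding services by one modulo $BH+1$. The calculation for Theorem 2(b) then gives the ratio $1/\sin(\pi/(BH+1))$.

In the proof, loops are replaced by the passage of a single batch. Let

$$Y=\Big\{y\in\mathbb Z_+^N:\sum_ay_a\le B\Big\},\qquad W(y)=\sum_aH_ay_a .$$

Then $0\le W\le BH$ on $Y$, and $\nabla W(y,a)=-1$ for every service. Call $(y,a)$, with $y\in Y$, *admissible* if either $y=0$ and $a=0$, or $a\ge1$ and $y_a\ge1$. An admissible pair leads to a point $y'=y+v_a$ of $Y$.

A finite nonnegative measure $G$ on admissible pairs is *balanced* if $G(\nabla f)=0$ for all functions $f$ on $Y$. This means that $y$ and $y'$ have the same marginal. In the next lemma, integrals are taken with respect to $G$ and the random effect.

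**Lemma 6** *If $G$ is balanced, then*

$$\Big|\int f(y)\big(h(y)-h(y')\big)\Big|\le BH\Big(\int\big(f(y')-f(y)\big)^2\Big)^{1/2}\Big(\int\big(h(y')-h(y)\big)^2\Big)^{1/2}.$$

**Proof:** Adding a constant to $f$ changes neither side, so assume $f(0)=0$. Since every admissible pair with $y\ne0$ is a service,

$$\int\big(W(y')-W(y)\big)f(y)^2=-\int f(y)^2.$$

Balance, applied to $Wf^2$ and to $f^2$, now gives

$$\begin{aligned}
\int f(y)^2&=\int\Big(W(y')-\frac{BH}2\Big)\big(f(y')^2-f(y)^2\big)\\
&\le BH\Big(\int f(y)^2\Big)^{1/2}\Big(\int\big(f(y')-f(y)\big)^2\Big)^{1/2}.
\end{aligned}$$

This bounds $\int f(y)^2$, and the lemma follows from the Cauchy–Schwarz inequality. **q.e.d.**

**Proof of Theorem 4**

Define $M$ by drawing independent effects $v_0,\ldots,v_N$, applying the table of Section 3.2 with $d=N+1$, and averaging. Assumption 2 holds for each realization of the effects, and hence so does (2). Averaging gives $F(Mc)=F(c)$ for bounded $c$.

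*Step 1: Following an arrival.* We construct a background state $Z_t$, a measure $G_t$ on admissible pairs, and a probability distribution $\rho_t$ on $Y$. The pair $(y,a)$ represents the arc $(Z_t+y,a)$. Initially, $Z_0$ has distribution $\nu$, $G_0$ is a unit mass at $(0,0)$, and $\rho_0$ is the distribution of $v_0$. At each step, draw a mark $(b,\theta)$.

If $\theta<q_b(Z_t)$, the mark moves both ends of every represented arc, since both ends dominate $Z_t$. Every arc is translated by $v_b$. We add $v_b$ to $Z_t$ and leave $G_t$ and $\rho_t$ unchanged.

Otherwise, we leave $Z_t$ unchanged and write $\chi(y)=\mathbf 1\{\theta<q_b(Z_t+y)\}$. Note that $\chi(y)=1$ implies $b\ge1$ and $y_b\ge1$. Obtain $G_{t+1}$ by replacing each pair with its image, averaged over the effects. Define $\rho_{t+1}$ by

$$\rho_{t+1}(f)=\rho_t(Uf),\qquad (Uf)(y)=f(y)+\chi(y)\nabla f(y,b).$$

In this case, the image of $(y,a)$ is one of the following.

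- If $\chi(y)=0$, it is $(y,a)$, together with $(y+v_a,b)$ when $\chi(y+v_a)=1$.
- If $\chi(y)=1$ and $a\ne b$, then $\chi(y+v_a)=1$, and the image is $(y+v_b,a)$.
- If $\chi(y)=1$ and $a=b$, then $\chi(y+v_a)$ does not depend on the routing. The image is $(y+v_a,a)$ if this value is one, and is empty otherwise.

In each case the image consists of admissible pairs, and the expected sum of $\nabla f$ over it equals $\nabla(Uf)(y,a)$. Moreover $(Uf)(0)=f(0)$, the pair $(0,0)$ is retained, and no new arrival pair is created. By induction,

$$G_t(0,0)=1,\qquad G_t(\nabla f)=\rho_t(f)-f(0). \tag{5}$$

By construction, for bounded $c\ge0$,

$$F_t(c):=q_0E\Big[\sum_{y,a}G_t(y,a)\,c(Z_t+y,a)\Big]=\sum_zF(z,0)(M^tc)(z,0)\le F(M^tc)=F(c). \tag{6}$$

*Step 2: The batch leaves.* The quantity $\rho_t(W)$ is nonincreasing, since $UW=W-\chi$. When $Z_t=0$, its conditional expected decrease is at least

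$$\frac{\min_{a\ge1}q_a(1)}{d}\,\rho_t(y\ne0)\ \ge\ \frac{\min_{a\ge1}q_a(1)}{dBH}\,\rho_t(W).$$

Hence $\sum_t\mathbf 1\{Z_t=0\}\rho_t(W)$ is finite with probability 1. The process $Z_t$ has transition matrix $I-A/d$, so it visits zero infinitely often. It follows that $\rho_t(W)\to0$ with probability 1, and therefore $\delta_t:=q_0E[\rho_t(W)]\to0$.

*Step 3: The whole flow is recovered.* In steady state, the increments of $W$ have mean zero. This follows by considering $\min\{W,k\}$ and letting $k\to\infty$, since the increments are bounded. The total flow on service arcs is thus $q_0E[W(v_0)]$.

Applying (5) to $W$ shows that the corresponding total for $F_t$ is smaller by exactly $\delta_t$. Both measures assign mass $q_0$ to arrivals. Since $F_t\le F$ by (6), their $\ell^1$ distance is $\delta_t$.

*Step 4: Balancing.* Start from the distribution $\rho_t$ and repeatedly serve the lowest–numbered nonempty station until $y=0$. Add to $G_t$ the expected number of times each pair is used. The added measure has mass $\rho_t(W)$, and it assigns the value $f(0)-\rho_t(f)$ to $\nabla f$. By (5), the sum is balanced.

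For bounded $f$ and $h$, apply Lemma 6 to this sum, with the functions $f(Z_t+\cdot)$ and $h(Z_t+\cdot)$. Multiply by $q_0$, take expectations, and use the Cauchy–Schwarz inequality. We obtain (3) with $\kappa=2BH$, where $F$ is replaced by a measure within $2\delta_t$ of it.

Letting $t\to\infty$ proves (3) for bounded functions. Both sides are continuous on $L^2(\nu)$, so (3) holds there as well. The proof of Theorem 2(a) now applies unchanged. **q.e.d.**

## 6 Conclusion

In a monotone system, the accuracy of TD(0) is governed by the length of a job's route, and not by the time the system takes to reach steady state. The reason is that the steady–state flow consists of short cycles, even when the invariant distribution cannot be written down. For these systems, this accounts for the success of small $\lambda$ under slow mixing that Tsitsiklis and Van Roy remarked on.

Three further consequences are immediate.

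1. Multiplying all the probabilities at a state $x$ by a common positive factor $s(x)$ changes $F$ only by a constant factor. Theorems 1 and 2(a) therefore hold for any chain that becomes monotone after such a change of clock.

2. At an equilibrium of TD(0) with a smooth nonlinear architecture, $A(J-J^*)$ is orthogonal to the tangent directions. The factor $1/\sin(\pi/m)$ then applies relative to the best function in the affine tangent space.

3. The Fourier calculation of Lemma 5, applied to a complex eigenvector, places every nonzero eigenvalue of $I-P$ in the sector $|\arg z|\le\pi/2-\pi/m$. This is the sector found by Dmitriev and Dynkin (1946) for chains with only $m$ states.

Our results concern the limit of the algorithm; the time needed to approach it may still depend on mixing. Theorem 3 controls each improvement step and does not assert that policy iteration converges. Systems in which events compete, such as multiclass networks with priorities, are not covered. The example in Section 4.3 shows that some restriction on the policy is needed once monotonicity is given up.
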